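\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}
\title{Later capacity losses can require more inventory:\\
a long-horizon classification for i.i.d.\ demand with finite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jak\v{s}i\v{c} et al.\ conjectured that an earlier loss of production capacity calls for at least as much current stock as an equal later loss. Wang and Dong showed that this fails for two-point demand in two bands of cost ratios. We decide the question for every i.i.d.\ demand law with finite mean in the undiscounted backlogged model. The conjecture holds for deterministic demand. For every other law, every cost ratio, every loss size and every pair of loss dates, it fails strictly for a suitable capacity baseline on all sufficiently long horizons. With suitable baselines and long horizons, any number of equally spaced loss dates can be ranked in any order if the spacing is large enough; consecutive dates suffice when the demand support is bounded or is an interval. For every law with finite positive variance, reversals can be made larger than any fraction of the loss below one half. If the cost ratio and loss size may also be chosen, three periods suffice for every nondegenerate law that is bounded, has an increasing failure rate, or is subexponential.
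\end{abstract}

\section{Introduction}
A producer with advance capacity information (ACI) learns today that replenishment will be restricted at a future date, and can build stock in response. Any rule that converts such notices into inventory targets must say how the response depends on the date. Jak\v{s}i\v{c} et al.\ \cite[Conjecture 1]{Journal} proposed the intuitive answer: of two equal losses, the nearer one never calls for the lower base-stock target.

Wang and Dong \cite{WD} disproved this. Their main result, Theorem 3.2, treats three periods, a loss of size $\eta$, baseline capacities $(\eta,2\eta)$ and demand in $\{0,2\eta\}$. It finds all targets and shows that the order is reversed in two bounded intervals of the cost ratio. Two of their examples survive a small amount of demand noise. They leave open longer horizons and general demand laws, and single out unimodal laws as a separate question. We know of no later work on the conjecture. It has therefore remained possible that the conjecture holds for regular demand distributions, or for a range of service levels.

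Uniform demand already gives a reversal. Take three periods, demand uniform on $[2,3]$, a backlog cost 17 times the holding cost, and baseline capacities $(1,2)$. The first-period target is about $6.07$ if one unit of capacity is lost in period 2, and about $6.14$ if it is lost in period 3.

We prove four results, all for undiscounted costs and i.i.d.\ demand with finite mean. First, we classify the demand laws and cost ratios for which the conjecture holds on all horizons and baselines: it does so exactly when demand is deterministic (Theorem~\ref{thm:main}). For any other law we may prescribe the cost ratio, the loss size and both dates, and a suitable baseline reverses the order on every sufficiently long horizon. Second, no other ranking of the dates can replace the conjectured one. For equally and sufficiently widely spaced dates, the vectors of target responses attainable on long horizons contain an open cube centered on the diagonal (Theorem~\ref{thm:rank}). Third, reversals need not be small. Finite variance allows at least nearly half of the loss, and integer-valued demand allows the whole of a small loss (Proposition~\ref{prop:size}). Fourth, three periods suffice, at suitable cost ratios and loss sizes, for nondegenerate bounded, increasing-failure-rate and subexponential laws (Theorem~\ref{thm:three}). Unlike \cite{WD}, we do not compute cost thresholds for one fixed baseline. The baseline is part of the construction.

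Modified base-stock policies for capacitated systems go back to Federgruen and Zipkin \cite{FZ}, and Kapu\'sci\'nski and Tayur \cite{KT} treat periodic demand. Random-walk methods were applied to stationary capacitated systems by Tayur \cite{Tayur} and Glasserman \cite{Glasserman}. We use them for a system whose capacity is below mean demand, where Blackwell's renewal theorem \cite{Blackwell} makes the marginal cost of stock asymptotically linear. From \cite{WD} we take the formulation of the conjecture, the derivative recursion, a one-coordinate sensitivity bound, and the observation that late production can substitute for initial stock.

Section~\ref{sec:model} sets out the model and the uniform example. Section~\ref{sec:main} proves the classification and the ranking theorem. Section~\ref{sec:size} treats the size of reversals and short horizons, and Section~\ref{sec:conclusion} lists what remains open. The long-horizon and three-period slope calculations are in Appendices~\ref{app:long} and~\ref{app:three}.

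\section{Model and a motivating counterexample}\label{sec:model}
\subsection{Model formulation}
We use the model of \cite{WD} with $T$ periods and a general demand law. Orders arrive at once and are free, shortages are backlogged, and costs are not discounted. The demands $D_t$ are independent copies of $D\ge0$, with distribution function $F$ and mean $\mu<\infty$. Let $m$ be the smallest point of the support. Demand is \emph{nondegenerate} if $m<\mu$, and deterministic otherwise. Put
\[
X_k=D_1+\dots+D_k,\qquad \bar F_k(x)=\Pr(X_k>x),\qquad \bar F=\bar F_1,\qquad x_\pm=\max(\pm x,0).
\]
The end-of-period cost is $\ell(x)=hx_++bx_-$ with $h,b>0$. Only $b/h$ affects the targets, so we normalize $h+b=1$. With known capacities $q_t\ge0$ and $V_{T+1}=0$,
\[
J_t(y)=\EE[\ell(y-D)+V_{t+1}(y-D)],\qquad V_t(x)=\min_{0\le z\le q_t}J_t(x+z).
\]
For $q=(q_2,\dots,q_T)$, let $S(q)$ be the compact interval of minimizers of $J_1$ and let $s(q)=\min S(q)$. We write $S<S'$ if $\max S<\min S'$. Let $e_t$ be the unit vector of date $t$. The conjecture asserts that
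\begin{equation}\label{eq:conj}
s(q-\eta e_i)\ge s(q-\eta e_j)\qquad\text{for }2\le i<j\le T,\quad 0<\eta\le\min(q_i,q_j).
\end{equation}

Let $g_t$ be the right derivative of the convex function $J_t$. Write $Pg(y)=\EE g(y-D)$ and $\gamma=F-b=h-\bar F$. By \cite[Lemma 3.1]{WD}, with $g_{T+1}=0$ and $q_{T+1}=0$,
\begin{equation}\label{eq:slope}
g_t=\gamma+P\Phi_{q_{t+1}}g_{t+1},\qquad \Phi_qg(x)=g(x)_+-g(x+q)_-.
\end{equation}
All targets exceed $y$ if $g_1(y)<0$, and none does if $g_1(y)>0$. We also use the bound of \cite[Proposition 4.1]{WD}:
\begin{equation}\label{eq:sens}
0\le s(q-\eta e_t)-s(q)\le\eta\qquad(0\le\eta\le q_t).
\end{equation}
In particular $s$ is continuous.

\subsection{An exact reversal with uniform demand}
Let $T=3$, $h=1/18$ and $D_t=3-W_t$, with $W_t$ uniform on $[0,1]$. We compare the capacity vectors $(0,2)$ and $(1,1)$ at $y=7-h-x$, where $1/3\le x\le 17/18$. Here $\gamma(z)=h$ for $z\ge3$, $\gamma(z)_-=(3-h-z)_+$ for $z\ge2$, and $\gamma(z)_+=0$ for $z\le3-h$. Since $y-D_1\ge3$ and $y-X_2\le3-h$, the early loss gives
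\[
g_1^{\early}(y)=2h-\EE(x-W_1-W_2)_+=\frac19-\frac{x^3}{6}.
\]
For the late loss, $g_2(5-h-w)=h-w^2/2$ when $0\le w\le1-h$, and this vanishes at $w=1/3$. Hence $g_2(y-D_1)\le0$. As $y-D_1+1=5-h-(x-W_1)$,
\[
g_1^{\late}(y)=h-\int_{1/3}^x\Bigl(\frac{w^2}{2}-h\Bigr)dw=\frac{7+9x-27x^3}{162}.
\]
At $x=5/6$ the two slopes are $19/1296$ and $-1/144$. The early target is thus below $55/9$ and the late target is above it.

\section{Classification of the temporal comparison}\label{sec:main}
\subsection{Classification by demand law}
We begin with two cases in which the conjecture is true.

\begin{proposition}\label{prop:true}
If demand is deterministic, or if $Tb\le\Pr(D<2m)$, then \eqref{eq:conj} holds for every baseline.
\end{proposition}
\begin{proof}
We claim that for all $t$ and $y$,
\begin{equation}\label{eq:neg}
g_t(y)_-=\bigl(\EE[g_{t+1}(y-D+q_{t+1})_-]-\gamma(y)\bigr)_+.
\end{equation}
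By \eqref{eq:slope} this holds whenever $\EE[g_{t+1}(y-D)_+]=0$. Induction gives $g_t\le0$ on $(-\infty,m)$, so it holds for $y<2m$. Let $y\ge2m$. If demand is deterministic and $g_{t+1}(y-m)>0$, then $\gamma(y)>0$ and both sides vanish. If $Tb\le\Pr(D<2m)$, then $\gamma(y)\ge(T-1)b\ge(g_{t+1})_-$, and again both sides vanish.

Put $Q_t=q_2+\dots+q_t$, with $Q_1=0$, and $\chi_t(z)=g_t(z+Q_t)_-$. Then \eqref{eq:neg} reads $\chi_t(z)=(P\chi_{t+1}(z)-\gamma(z+Q_t))_+$. So $\chi_1$ is nonincreasing in each $Q_t$. Every $Q_t$ is weakly smaller under the early loss, and $\{\chi_1>0\}=(-\infty,s(q))$. This proves \eqref{eq:conj}.
\end{proof}

To treat nondegenerate demand we pass to a limiting problem. A random variable is \emph{non-arithmetic} if it is not concentrated on $d\mathbb Z$ for any $d>0$. Call $\theta$ \emph{admissible} if
\[
\theta=h(\mu-c)\quad\text{for some }c\in(m,\mu)\text{ such that }D-c\text{ is non-arithmetic.}
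\]
If $a\ne a'$ are support points of $D$, then $(a-c)/(a'-c)$ is irrational for all but countably many $c$. So there are arbitrarily small admissible values, even for integer-valued demand. Put $v=\mu-\theta$, so that $m<v<\mu$. For $N\ge2$ and $q_2,\dots,q_N\in[0,\infty]$, the \emph{reduced problem} is
\begin{equation}\label{eq:red}
\psi_N(z)=z,\qquad
\psi_{t-1}(z)=\theta+\EE\bigl[\psi_t(z-D-q_t)_+-\psi_t(z-D)_-\bigr].
\end{equation}
The first term in the bracket is zero when $q_t=\infty$. When $q_t=0$ the step is $\psi_{t-1}=\theta+P\psi_t$.

\begin{lemma}[Reduced problem]\label{lem:red}
Each $\psi_t$ is nondecreasing and $1$-Lipschitz in $z$, and nonincreasing in the capacities. It satisfies $\psi_t(z)\le z-(N-t)v$ and has a unique zero $\sigma_t$. This zero depends only on $q_{t+1},\dots,q_N$, is nondecreasing in them, and is continuous at finite capacities. There is a finite $K\ge0$, independent of the capacities, such that no $\sigma_t$ changes when a capacity of at least $K$ is replaced by $\infty$.
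\end{lemma}
\begin{proof}
Use backward induction. The bracket in \eqref{eq:red} is the median of $\psi_t(z-D-q_t)$, $0$ and $\psi_t(z-D)$, and is at most the last of these. This gives the monotonicity, the Lipschitz bound, the upper bound and continuity in the capacities. Since $\psi_t(z-D)_-\le(\sigma_t-z+D)_+$, the function $\psi_{t-1}$ is positive for large $z$, so it has a zero.

We next show that $\psi_t(z)\le0$ implies $\psi_t(z')>\psi_t(z)$ for all $z'>z$. This is clear for $t=N$. If $\psi_{t-1}(z)\le0$, then $\psi_t(z-D)<0$ with positive probability, and on that event the bracket increases strictly from $z$ to $z'$. So the zero is unique, and it inherits monotonicity and continuity.

Let $K$ be the largest of the zeros when all capacities are infinite. Then all zeros are at most $K$ for any capacities. If $z\le K\le q_t$, then $\psi_t(z-D-q_t)\le0$. Replacing $q_t$ by $\infty$ therefore changes none of the functions on $(-\infty,K]$.
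\end{proof}

The next lemma, proved in Appendix~\ref{app:long}, shows that the original model contains the reduced problem as a limit.

\begin{lemma}[Long-horizon reduction]\label{lem:long}
Let demand be nondegenerate, and fix $N$ and an admissible $\theta$. For all large $T$ there are finite capacities $q_{N+1},\dots,q_T$ and a number $y_T$, not depending on $q_2,\dots,q_N$, such that
\[
\sup_{y\in S(q)}\Bigl|y-y_T+\sum_{t=2}^Nq_t-\sigma_1(q_2,\dots,q_N)\Bigr|\longrightarrow0\qquad(T\to\infty),
\]
uniformly over bounded sets of $(q_2,\dots,q_N)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let demand be i.i.d.\ with finite mean. Fix any cost ratio $b/h>0$, loss size $\eta>0$ and dates $2\le i<j$.
\begin{enumerate}
\item[(i)] If demand is deterministic, then $s(q-\eta e_i)\ge s(q-\eta e_j)$ for every $T\ge j$ and every baseline with $q_i,q_j\ge\eta$.
\item[(ii)] Otherwise, for every sufficiently large $T$ there is a baseline with $q_i,q_j\ge\eta$ and
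\[
S(q-\eta e_i)<S(q-\eta e_j).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is contained in Proposition~\ref{prop:true}. For (ii), fix an admissible $\theta$ and take $N=j$. Give zero capacity to the dates in $\{2,\dots,j\}$ other than $i$ and $j$, and write $\sigma(q_i,q_j)$ for $\sigma_1$. The main step is to prove
\begin{equation}\label{eq:key}
\sigma(0,\infty)<\sigma(\infty,\infty).
\end{equation}
Let $k=i-1$ and $l=j-i$. At $(q_i,q_j)=(0,\infty)$,
\[
\psi_i(z)=l\theta-\EE(X_l-z)_+,\qquad \psi_1(z)=(k+l)\theta-\EE(X_{k+l}-z)_+.
\]
Put $a=\sigma_i-lm$, which is at least $l(v-m)>0$, and $f(r)=\EE(X_r-rm-a)_+$. Then $f(0)=0$ and $f(l)=l\theta$. The sequence $f$ is convex, because $X_r-rm$ is nondecreasing in $r$ and $\EE(x+D-m-a)_+-(x-a)_+$ is nondecreasing in $x$. Hence $f(k+l)\ge(k+l)\theta$.

Suppose equality holds. Then $f(r)=r\theta$ for $0\le r\le k+l$. In particular $f(1)>0$, so $\Pr(D-m>a)>0$. For $x,x'\ge0$ we have $(x+x'-a)_+\ge(x-a)_++(x'-a)_+$, strictly when $x,x'>a$. This gives $f(2)>2f(1)$, a contradiction.

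Thus $\psi_1(\sigma_i+km)<0$, and $z_0=\sigma(0,\infty)$ exceeds $\sigma_i+km$. Since $km$ is in the support of $X_k$, it follows that $\EE[\psi_i(z_0-X_k)_+]>0$. Raising $q_i$ from $0$ to $\infty$ subtracts exactly this amount from $\psi_1(z_0)=0$. This proves \eqref{eq:key}.

By Lemma~\ref{lem:red}, $\sigma(r\eta,\infty)=\sigma(\infty,\infty)$ for large $r$. So some integer $r\ge1$ satisfies $\sigma((r-1)\eta,\infty)<\sigma(r\eta,\infty)$. Choose $q_i=r\eta$ and $q_j=K+\eta$. The left side of the last inequality is then the value of $\sigma_1$ after the early loss, and the right side is its value after the late loss. Both scenarios have the same total capacity, so Lemma~\ref{lem:long} gives (ii).
\end{proof}

In general the horizon in (ii) must depend on the cost ratio. If $m>0$, then $\Pr(D<2m)>0$, and Proposition~\ref{prop:true} excludes a reversal unless $T>(1+h/b)\Pr(D<2m)$.

\subsection{Arbitrary rankings of the loss dates}
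A \emph{gap} of the demand law is a bounded component of the complement of its support.

\begin{theorem}\label{thm:rank}
Let demand be nondegenerate with finite mean, and fix the cost ratio. There is an integer $L_0$ with the following property. Let $L\ge L_0$, $n\ge2$ and $\eta>0$, and put $t_k=1+kL$. Then there is $\delta>0$ such that for every $\alpha\in(\eta-\delta,\eta)^n$ and all sufficiently large $T$, some baseline with $q_{t_1},\dots,q_{t_n}\ge\eta$ satisfies
\[
s(q-\eta e_{t_k})-s(q)=\alpha_k\qquad(k=1,\dots,n),
\]
and $S(q-\eta e_{t_k})<S(q-\eta e_{t_r})$ whenever $\alpha_k<\alpha_r$. In particular, all $n!$ strict rankings occur. One can take $L_0=1$ if demand is bounded, or if all gaps have length at most some $\Gamma<\mu-m$.
\end{theorem}

The last condition covers every law whose support is an interval, and Poisson laws with mean above one.

\begin{proof}
We choose $\theta$ in Step 2. Take $N=t_n$, put $u_k=q_{t_k}$, and give zero capacity to the other dates up to $N$. Write $\psi^k$ and $\sigma^k(u)$ for $\psi_{t_k}$ and its zero, $0\le k\le n$. With independent copies $\xi_k$ of $X_L$,
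\[
\psi^{k-1}(z)=L\theta+\EE\bigl[\psi^k(z-\xi_k-u_k)_+-\psi^k(z-\xi_k)_-\bigr].
\]
Hats denote the case $u_1=\dots=u_n=\infty$. Define
\[
\Delta_k=\hat\sigma^{k-1}-\hat\sigma^k,\qquad
Z_k=\hat\sigma^0-\xi_1-\dots-\xi_k,\qquad
A_k=\{Z_r<\hat\sigma^r\text{ for }1\le r\le k\},
\]
with $A_0$ the sure event. The equation $\hat\psi^{k-1}(\hat\sigma^{k-1})=0$ forces $\Pr(\xi_k>\Delta_k)>0$, so each $A_k$ has positive probability. Let $\rho_k$ be the essential supremum of $Z_k$ on $A_{k-1}$.

\emph{Step 1. We have $\sigma^0(u)=\hat\sigma^0$ if and only if}
\begin{equation}\label{eq:cone}
u_k+\sigma^k(u)\ge\rho_k\qquad(k=1,\dots,n).
\end{equation}
Let $\omega^k=\psi^k-\hat\psi^k\ge0$. Subtracting the two recursions gives
\[
\omega^{k-1}(Z_{k-1})=\EE\bigl[\psi^k(Z_k-u_k)_++\min\{\omega^k(Z_k),\hat\psi^k(Z_k)_-\}\bigm|\xi_1,\dots,\xi_{k-1}\bigr].
\]
The first term inside the expectation vanishes almost surely on $A_{k-1}$ exactly when the $k$th inequality in \eqref{eq:cone} holds. The second does so exactly when $\omega^k(Z_k)=0$ almost surely on $A_k$. Now $\sigma^0(u)=\hat\sigma^0$ means $\omega^0(Z_0)=0$, and $\omega^n=0$. The claim follows by iteration.

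\emph{Step 2. For suitable $L_0$ and $\theta$, we have $\rho_k>\hat\sigma^k$ for all $k$.}
It is enough to find support points of $\xi_1,\dots,\xi_k$ for which $A_{k-1}$ occurs and $Z_k>\hat\sigma^k$. These inequalities are strict, so they then hold with positive probability.

The functions $\chi^k=(\hat\psi^k)_-$ satisfy $\chi^{k-1}=(P^L\chi^k-L\theta)_+$. This map preserves order and commutes with translations. Jensen's inequality gives $\chi^{n-1}(z)\ge\chi^n(z-Lv)$, so $\chi^{k-1}(z)\ge\chi^k(z-Lv)$ for all $k$, and $\Delta_k\ge Lv$. Choose a support point $a$ of $D$ with $\EE(D-a)_+<\theta$. Then $a>m$. The Lipschitz bound $\chi^k(z)\le(\hat\sigma^k-z)_+$ gives
\[
\EE(\xi_k-\Delta_k)_+\ge\EE\chi^k(\hat\sigma^{k-1}-\xi_k)=L\theta>\EE(\xi_k-La)_+.
\]
Therefore
\begin{equation}\label{eq:Delta}
Lv\le\Delta_k<La.
\end{equation}

Let $\Gamma>0$ be such that $(x,x+\Gamma]$ meets the support of $D$ for every $x\in[m,a)$. The same is then true of $X_L$ for every $x\in[Lm,La)$, since we can write $x=ra+(L-1-r)m+x'$ with $0\le r<L$ and $x'\in[m,a)$. Suppose that
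\begin{equation}\label{eq:Gamma}
\Gamma<L(v-m).
\end{equation}
Assume $0\le\hat\sigma^{k-1}-Z_{k-1}\le\Gamma$, as holds for $k=1$. By \eqref{eq:Delta} and \eqref{eq:Gamma}, $x=Z_{k-1}-\hat\sigma^k$ lies in $(Lm,La)$. The support point $\xi_k=Lm$ gives $Z_k>\hat\sigma^k$. A support point in $(x,x+\Gamma]$ instead gives $0<\hat\sigma^k-Z_k\le\Gamma$ and continues the induction. So \eqref{eq:Gamma} implies the claim.

For a general law, fix any admissible $\theta$, take $\Gamma=a-m$, and let $L_0$ be the least $L$ satisfying \eqref{eq:Gamma}. If all gaps have length at most $\Gamma\in(0,\mu-m)$, then this $\Gamma$ has the required property, and \eqref{eq:Gamma} holds for all $L\ge1$ when $\theta$ is small.

Finally let the support have maximum $M$, let $L\ge1$ be arbitrary, and take $a=M$. Comparison with $u=0$ gives $\hat\psi^0(z)\le nL\theta-\EE(X_{nL}-z)_+$. So the lower limit of $\hat\sigma^0=\sum_k\Delta_k$ as $\theta\to0$ is at least $nLM$. By \eqref{eq:Delta}, each $\Delta_k$ tends to $LM$ from below. The values $\xi_1=\dots=\xi_{k-1}=LM$ and $\xi_k=Lm$ realize $A_{k-1}$ and give $Z_k-\hat\sigma^k\to L(M-m)>0$. A small admissible $\theta$ proves the claim.

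\emph{Step 3. Prescribing the responses.}
Let $x_0=\min\{\eta,\min_k(\rho_k-\hat\sigma^k)\}>0$. For $x\in[-K,x_0]^n$ define $u=u(x)$ by
\[
u_k=\rho_k-\sigma^k(u)+\eta-x_k\qquad(k=n,\dots,1).
\]
This is a continuous backward recursion, because $\sigma^k$ depends only on $u_{k+1},\dots,u_n$. Since $\sigma^k(u)\le\hat\sigma^k$, we have $u_k\ge\eta+x_0-x_k\ge\eta$. Since $x_k\le\eta$, Step 1 gives $\sigma^0(u)=\hat\sigma^0$.

Let $d_k(x)$ be the decrease in $\sigma^0$ when $u_k$ alone is lowered by $\eta$. On the face $x_k=-K$ the lowered capacity is at least $K$, so $d_k=0$. On the face $x_k=x_0$ the lowered vector violates \eqref{eq:cone}, so $d_k>0$. By compactness there is $\delta>0$ with $d_k\ge\delta$ on that face for every $k$.

Complete $u(x)$ to a baseline $q$ by Lemma~\ref{lem:long}. The function
\[
f_k(x)=\alpha_k-\bigl[s(q-\eta e_{t_k})-s(q)\bigr]
\]
is continuous by \eqref{eq:sens}, and it converges uniformly to $d_k(x)-(\eta-\alpha_k)$. For large $T$ it is therefore negative on $x_k=-K$ and positive on $x_k=x_0$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that $n$ continuous functions on an $n$-dimensional box, the $k$th having opposite signs on the $k$th pair of faces, have a common zero. This gives the required baseline. By Lemma~\ref{lem:long} the lengths of the target sets tend to zero uniformly, which gives the strict order between the sets.
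\end{proof}

\subsection{Economic mechanism}
The construction has a simple interpretation. The continuation in Lemma~\ref{lem:long} is a long period of insufficient capacity, so the planner carries a large stock into it. Shortages at the loss dates themselves are then negligible. What matters is how much of the stockpile can be produced later, after some demand has been observed.

In the proof of Theorem~\ref{thm:main}, date $j$ is a large production run, and in the limit the planner does not arrive there with too much stock. A loss at that date is replaced one for one by initial stock. At date $i$, in contrast, a run of low demands leaves inventory above target. Extra initial stock cannot be offset on those histories, so a loss at date $i$ is only partly replaced. This is the substitution effect that Wang and Dong identified on one two-point history \cite[Section 3.3]{WD}. Inequality \eqref{eq:key} shows that any randomness in demand produces it.

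\section{Size of the reversal and short horizons}\label{sec:size}
\subsection{Reversals of the order of the loss}
By \eqref{eq:sens}, a reversal is at most $\eta$. Wang and Dong attain this bound for two-point demand in their two cost intervals. Part (ii) below attains it for every nondegenerate integer-valued law and every cost ratio.

\begin{proposition}\label{prop:size}
Let demand be nondegenerate with finite mean, and fix the cost ratio.
\begin{enumerate}
\item[(i)] Suppose the variance is finite, and let $\eta,\varepsilon>0$. There are dates $i<j$ such that, for all large $T$, some baseline has $s(q-\eta e_j)-s(q-\eta e_i)>(\frac12-\varepsilon)\eta$.
\item[(ii)] Suppose demand is integer-valued, and let $2\le i<j$. For all large $T$ there is a positive baseline with $s(q-\eta e_i)=s(q)$ and $s(q-\eta e_j)=s(q)+\eta$ for all sufficiently small $\eta>0$.
\end{enumerate}
\end{proposition}
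\begin{proof}
(i) In the reduced problem, let the only nonzero capacity be $q_t=\eta$, and put $k=t-1$. Then $\psi_t(z)=z-(N-t)v$. Using $(w-\eta)_+-w_-=w-\min(\eta,w_+)$, we obtain
\[
\psi_1((N-1)v+d)=d-\EE\min\{\eta,(d+kv-X_k)_+\}.
\]
The zero $d_t$ of the right side does not depend on $N$ and lies in $[0,\eta]$. Hence
\[
\Pr(X_k\le kv-\eta)\le d_t/\eta\le\Pr(X_k<kv+\eta).
\]
By the central limit theorem, choose $i$ with $\Pr(X_{i-1}<(i-1)\mu-\eta)>(1-\varepsilon)/2$. For a small admissible $\theta$ we then have $d_i>(1-\varepsilon)\eta/2$. Since $v<\mu$, the law of large numbers gives $j>i$ with $d_j<\varepsilon\eta/2$. Take $N=j$ and $q_i=q_j=\eta$, with zero capacity at the other dates up to $N$. The late loss leaves only the capacity at $i$, and the early loss only that at $j$. By Lemma~\ref{lem:long}, the target difference tends to $d_i-d_j$.

(ii) By \eqref{eq:slope}, $g_1$ is a step function whose jumps lie among the numbers $r-\sum_{t\in C}q_t$, with $r\in\mathbb Z$ and $C\subseteq\{2,\dots,T\}$. So $s(q)$ is one of these numbers. Distinct affine functions of this form agree only on a locally finite family of hyperplanes. On each open cell of the positive orthant cut out by this family, the continuous function $s$ coincides with one of them.

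Theorem~\ref{thm:main} gives a segment in direction $e_i-e_j$ along which $s$ has a net increase. After a small generic translation into the positive orthant, this remains true and the segment meets the hyperplanes in finitely many points. Hence $\partial_is>\partial_js$ in some cell. Both derivatives lie in $\{0,-1\}$, so $\partial_is=0$ and $\partial_js=-1$. Any point of that cell is a suitable baseline.
\end{proof}

\subsection{Three-period reversals}
When the cost ratio may be chosen, the shortest possible horizon works for broad classes of laws. Demand has an \emph{increasing failure rate} if $\bar F$ is log-concave on $[0,\infty)$, or if demand is integer-valued and $\bar F$ is log-concave on $\{0,1,\dots\}$. This includes all log-concave densities \cite{BB} and the Poisson and geometric laws. Demand is \emph{subexponential} if it is unbounded and $\bar F_2(x)\sim2\bar F(x)$ as $x\to\infty$. This includes the lognormal and Pareto laws \cite{FKZ}.

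\begin{theorem}\label{thm:three}
Let $T=3$ and let demand be nondegenerate with finite mean. Suppose that it is bounded, has an increasing failure rate, or is subexponential. Then $S(q-\eta e_2)<S(q-\eta e_3)$ for some cost ratio, loss size and baseline. In the first two cases the baseline can be taken to be $(\eta,\eta)$, provided the support is not of the form $\{0,M\}$.
\end{theorem}
\begin{proof}
The support $\{0,M\}$ is the case treated in \cite[Theorem 3.2]{WD}, which gives a strict reversal with $\eta=M/2$ and baseline $(\eta,2\eta)$ for every demand probability. For the other laws, Appendix~\ref{app:three} finds $h$, $\eta$ and a level $y$ with $g_1^{\late}(y)<0<g_1^{\early}(y)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the undiscounted model with i.i.d.\ demand of finite mean, the temporal ordering holds for all horizons and baselines only when demand is deterministic. No shape condition on a nondegenerate law and no restriction on the cost ratio can restore it. A valid version must restrict the baseline, or restrict the horizon as Proposition~\ref{prop:true} does.

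Our long-horizon baselines contain periods of zero capacity and a long stretch of capacity below mean demand, and we give no explicit upper bound on the horizon needed. We have not determined whether three periods suffice for every nondegenerate law at some cost ratio, or whether $L_0=1$ is always possible in Theorem~\ref{thm:rank}. Fixed discount factors, and long horizons with a constant baseline above mean demand, are also left open.

\appendix
\section{Long-horizon slope calculations}\label{app:long}
We prove Lemma~\ref{lem:long}. Write $\theta=h\nu$ with $\nu=\mu-c$, and put $R_t=X_t-ct$ and $U(x)=\sum_{t\ge1}\Pr(R_t\le x)$. Blackwell's theorem \cite{Blackwell} (see also \cite[Section XI.9]{Feller}) applies to any random walk with non-arithmetic steps of finite mean $\nu>0$, and allows steps of both signs. It states that
\begin{equation}\label{eq:blackwell}
U(x+l)-U(x)\to l/\nu\qquad(x\to\infty)\quad\text{for each }l>0.
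\end{equation}
Choose $\nu'\in(b\nu,\nu)$ and $\delta>0$ with $b(\nu-\nu')+3\delta\le hb\nu'/2$. Since $D\ge0$ and $\EE(D-c-\nu')>0$, some $\kappa>0$ has $\EE e^{-\kappa(D-c-\nu')}\le1$. Therefore
\begin{equation}\label{eq:chernoff}
\Pr(R_t-\nu't\le x)\le e^{\kappa x},\qquad U(x)\le x_+/\nu'+C,\qquad U(-\infty)=0.
\end{equation}
Here and below $C$ denotes constants that do not depend on $T$.

In the next two subsections, relabel the periods $N,\dots,T$ as $1,\dots,n$, and let $k=\lfloor bn/2\rfloor$. The continuation has capacity $0$ in periods $2,\dots,k$ and capacity $c$ in periods $k+1,\dots,n$.

\subsection{Comparison with full production}
Define $\bar g_n=\gamma$ and $\bar g_t(y)=\gamma(y)+P\bar g_{t+1}(y+q_{t+1})$. These are the slopes when all capacity is used. For nondecreasing $g$ we have $\Phi_0g=g$ and $0\le g(x+q)-\Phi_qg(x)\le g(x+q)_+$. Induction gives $g_t\le\bar g_t\le n$ and
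\[
0\le\bar g_1(y)-g_1(y)\le\sum_{t=k+1}^n\EE[\bar g_t(Y_t)_+],\qquad Y_t=y-X_{t-1}+c(t-k).
\]
Write $y=ck+w$ and suppose $w\le(b\nu+\delta)n$. For $k\le u<n$,
\[
\bar g_{u+1}(Y_{u+1})\le U(Y_{u+1}-c)-b(n-u)=U(w-R_u)-b(n-u).
\]
Suppose the right side is positive. Then $U(w-R_u)>b$, so $w-R_u\ge-C$, and \eqref{eq:chernoff} gives $w-R_u>b\nu'(n-u)-C$. For large $n$ this implies
\[
R_u-\nu'u<(b(\nu-\nu')+\delta)n-h\nu'k+C\le-\delta n.
\]
By \eqref{eq:chernoff} this event has probability at most $e^{-\kappa\delta n}$. Hence
\begin{equation}\label{eq:error}
0\le G_n(w)-g_1(ck+w)\le n^2e^{-\kappa\delta n}\qquad\text{for }w\le(b\nu+\delta)n,
\end{equation}
where
\[
G_n(w)=\bar g_1(ck+w)=\sum_{t=1}^k\Pr(X_t\le ck+w)+\sum_{t=k+1}^n\Pr(R_t\le w)-bn.
\]

\subsection{The linear limit}
For $b/2<\lambda<1$, the strong law of large numbers gives $G_n(\lambda\nu n)/n\to\lambda-b$. So $w_n=\min\{w:G_n(w)\ge0\}$ satisfies $w_n/n\to b\nu$.

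Once either of the walks $R$ and $X$ enters an interval of length $l$, its expected number of visits to that interval is at most $1+U(l)$. This follows from the strong Markov property and $X_t\ge R_t$. Consequently
\begin{equation}\label{eq:growth}
|G_n(w_n+z)-G_n(w_n)|\le C(1+|z|)\qquad(z\in\mathbb R).
\end{equation}
Fix $z<z'$ and let $I_n=(w_n+z,w_n+z']$. The increments of $G_n$ and $U$ over $I_n$ differ by at most
\[
\sum_{t\le k}\Pr(X_t-ck\in I_n)+\sum_{t\le k}\Pr(R_t\in I_n)+\sum_{t>n}\Pr(R_t\le w_n+z').
\]
Since $X_t-ck\le R_k$ for $t\le k$, each of the first two sums is at most $(1+U(z'-z))\Pr(\max_{t\le k}R_t>w_n+z)$. This tends to zero, because $\max_{t\le k}R_t/n\to b\nu/2$ almost surely. The third sum is at most $Ce^{\kappa(w_n+z'-\nu'n)}$, which tends to zero because $\nu'>b\nu$. By \eqref{eq:blackwell},
\[
G_n(w_n+z')-G_n(w_n+z)\to(z'-z)/\nu.
\]
As $G_n(w_n-\varepsilon)<0\le G_n(w_n)$ for every $\varepsilon>0$, it follows that $G_n(w_n)\to0$. Thus $\nu G_n(w_n+z)\to z$ for every $z$.

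\subsection{The initial periods}
Return to the original labels and put $y_T=ck+w_n$, which tends to infinity. By compactness it suffices to consider a sequence of horizons tending to infinity along which the initial capacities $(q_2^T,\dots,q_N^T)$ converge to a finite vector $(q_2,\dots,q_N)$. Define
\[
\psi_t^T(z)=\nu\,g_t\Bigl(y_T+z-\sum_{u=t+1}^Nq_u^T\Bigr)\qquad(1\le t\le N).
\]
By \eqref{eq:error}, \eqref{eq:growth} and the linear limit, $\psi_N^T(z)\to z$. Moreover, on each half-line $z\le A$ we have $|\psi_N^T(z)|\le C(1+|z|)$ for large $T$.

By \eqref{eq:slope}, the functions $\psi_t^T$ satisfy the recursion in \eqref{eq:red} with capacities $q_t^T$ and with $\theta$ replaced by a value of $\nu\gamma$. That term is bounded and tends to $\nu h=\theta$ for each $z$. Since $D\ge0$ and $\mu<\infty$, the linear bound on half-lines passes from $t$ to $t-1$. Pointwise convergence of monotone functions to a continuous limit is locally uniform. Dominated convergence therefore gives $\psi_t^T\to\psi_t$ for $t=N,\dots,1$.

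For each $\varepsilon>0$ and large $T$, we conclude that $\psi_1^T(\sigma_1-\varepsilon)<0<\psi_1^T(\sigma_1+\varepsilon)$. All targets then lie within $\varepsilon$ of $y_T+\sigma_1-\sum_{t=2}^Nq_t^T$. \qed

\section{Three-period slope calculations}\label{app:three}
We repeatedly use the identity
\begin{equation}\label{eq:split}
\Phi_qg(x)=g(x+q)-g(x+q)_++g(x)_+.
\end{equation}

\subsection{A criterion for a constant baseline}
Let $y<z$ with $\bar F_3(z)>0$, and put $\eta=z-y$. For the capacity vectors $(0,\eta)$ and $(\eta,0)$,
\[
g_1^{\early}=\gamma+P\gamma+P^2\Phi_\eta\gamma,\qquad g_1^{\late}=\gamma+P\Phi_\eta(\gamma+P\gamma).
\]
By \eqref{eq:split}, $g_1^{\early}(y)-g_1^{\late}(y)=\Psi(y)-\Psi(z)$, where
\[
\Psi=P\gamma+P^2(\gamma_+)-P[(\gamma+P\gamma)_+]
=P\min\{2h,\bar F+\bar F_2\}-\bar F_2-P^2\min\{h,\bar F\}.
\]
Both slopes are continuous in $h$. The slope $g_1^{\early}(y)$ is strictly increasing in $h\in[0,1]$, is nonnegative at $h=1$, and satisfies
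\[
2h-\bar F(y)-\bar F_2(y)-\bar F_3(z)\le g_1^{\early}(y)\le3h-\bar F_3(z).
\]
Let $h$ be its zero. Then
\begin{equation}\label{eq:h}
\bar F_3(z)/3\le h\le\bigl(\bar F(y)+\bar F_2(y)+\bar F_3(z)\bigr)/2.
\end{equation}
If $h<1$ and $\Psi(y)>\Psi(z)$, a slightly larger holding cost gives $g_1^{\late}(y)<0<g_1^{\early}(y)$. We verify these two conditions in the next two subsections.

\subsection{Bounded demand}
Let $M$ be the maximum of the support, $p=\Pr(D=M)$ and $w=\Pr(D>0)$. As demand is nondegenerate and its support is not $\{0,M\}$, we have $p<w\le1$. Take $y=2M$ and let $z\uparrow3M$. By \eqref{eq:h}, $0<2h\le\bar F_3(z)\to p^3$.

For each $x<2M$ we have $\bar F_2(x)>p^3$, so eventually $\bar F_2(x)\ge2h$. Also $\bar F(2M-X_2)>0$ only if both demands are positive. Hence $\liminf\Psi(y)/h\ge2w-w^2$.

At $z$, the first term of $\Psi$ is at most $2h\Pr(D>z-2M)$, and this probability tends to $p$. The event $X_2=2M$ shows that $P^2\min\{h,\bar F\}(z)\ge p^2\min(h,p)$, which eventually equals $p^2h$. Hence $\limsup\Psi(z)/h\le2p-p^2<2w-w^2$.

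\subsection{Unbounded demand with increasing failure rate}
Choose an integer $a\ge1$ with $\bar F(a)\le\bar F(0)/4$. Log-concavity gives $\bar F(x+a)\le\bar F(x)/4$ for $x\ge0$. It also gives $\bar F(r)\bar F(x-r)\ge\bar F(u)\bar F(x-u)$ for integers $u,r$ with $0\le u\le r\le x-u$. Summing over the disjoint events $\{r<D_1\le r+a,\ D_2>x-r\}$, for $r=u,u+a,\dots$ up to $x-u$, yields
\[
\bar F_2(x)\ge\frac{3(x-2u)}{4a}\,\bar F(u)\bar F(x-u).
\]
So $\bar F(x-u)=o(\bar F_2(x))$ for every fixed $u$. Given $\varepsilon>0$, choose $x_\varepsilon$ beyond which $\bar F(x-u)\le\varepsilon\bar F_2(x)$. Conditioning on one demand gives
\[
\bar F_2(x-u)\le\varepsilon\bar F_3(x)+\bar F(x-x_\varepsilon),\qquad
\bar F_2(x+a)\le\bar F_2(x)/4+\bar F(x).
\]
Hence $\bar F_2(x-u)=o(\bar F_3(x))$ for every fixed $u$, and $\bar F_2(x+a)\le\bar F_2(x)/2$ for large $x$.

Let $z\to\infty$, and put $\tau=\bar F_3(z)$ and $y=a+\min\{x:\bar F_2(x)\le\tau\}$. Then $y\to\infty$, and eventually $y<z$ and $\bar F(y)\le\bar F_2(y)\le\tau/2$. By \eqref{eq:h}, $\tau/3\le h\le\tau$. For fixed $u$, both $\bar F(y-u)$ and $\bar F_2(z-u)$ are $o(\tau)$. Bounded convergence gives $\Psi(z)=o(\tau)$ and $P^2\min\{h,\bar F\}(y)=o(\tau)$. Finally, $\bar F_2(y-D)>\tau$ when $D>a$, so
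\[
\Psi(y)\ge\EE\bigl[\min\{2\tau/3,\bar F_2(y-D)\}-\bar F_2(y)\bigr]-o(\tau)\ge\bar F(a)\,\tau/6-o(\tau).
\]
Thus $\Psi(y)>\Psi(z)$ for large $z$.

\subsection{Subexponential demand}
A subexponential law satisfies $\bar F(x-u)\sim\bar F(x)$ and $\bar F_j(x)\sim j\bar F(x)$ for fixed $u$ and $j$ \cite[Chapter 3]{FKZ}. Let $r=9/10$ and $y_k=\min\{x:\bar F(x)\le r^k\}$. Then $\bar F(y_k)\sim r^k$ and $y_{k+1}-y_k\to\infty$. So $y_{k+2}-y_{k+1}\ge y_{k+1}-y_k$ for infinitely many $k$. Along these indices put $y=y_k$, $\eta=y_{k+1}-y_k$ and $f_j=\bar F(y+j\eta)$. Then $f_1\sim rf_0$ and $f_2\ge(r^2-o(1))f_0$, so
\[
\Lambda=f_0-2f_1+f_2\ge(1/100-o(1))f_0.
\]
Define $h$ by $3h=3f_0+2f_1+f_2+\Lambda/2$. Eventually $1.7f_0\le h\le2f_0<1$.

For any sequence $x\ge y$ and fixed $u$ and $j$, the tail asymptotics and bounded convergence give
\[
P^j\gamma(x-u)=h-(j+1)\bar F(x)+o(f_0),\qquad P^j(\gamma_+)(x-u)=h-\bar F(x)+o(f_0).
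\]
By \eqref{eq:split}, for any sequence of capacities,
\begin{align*}
g_2(x-u)&=2h-2\bar F(x)-\bar F(x+q_3)+o(f_0),\\
Pg_2(x)&=2h-3\bar F(x)-2\bar F(x+q_3)+o(f_0).
\end{align*}
The first expression is eventually positive, and $g_2\le2h$ everywhere. Bounded convergence gives $P[(g_2)_+](x)=g_2(x)+o(f_0)$. A second use of \eqref{eq:split} yields
\[
g_1(y)=3h-3\bar F(y)-\bar F(y+q_2)-\bar F(y+q_3)-\bar F(y+q_2+q_3)+o(f_0).
\]
Take the baseline $(2\eta,\eta)$. The early loss leaves $(\eta,\eta)$ and gives $g_1(y)=\Lambda/2+o(f_0)$. The late loss leaves $(2\eta,0)$ and gives $g_1(y)=-\Lambda/2+o(f_0)$. For large $k$ these have the required signs.

\end{document}
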